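# A sharp rank threshold for pure low-rank approximation of quaternion tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A color video is a *pure* third-order quaternion tensor, that is, one with zero real part. Truncating its gQt-SVD gives a best approximation of gQt-rank at most $r$. The truncation need not be pure, and discarding its real part can raise the rank to $4r$. We determine the rank needed to restore purity while losing only a constant factor in the error. Every pure tensor has a pure approximation of gQt-rank at most $\lceil 3r/2\rceil$ whose Frobenius error is at most $\sqrt{10}$ times the truncation error. For frames of size at least $3r\times3r$, no smaller rank admits any constant. For such frames and $r\le s<3r/2$, the worst squared error at rank $s$, over pure unit tensors with truncation error at most $\varepsilon$, is $(\sqrt2\,(3-2s/r)+o(1))\,\varepsilon$ as $\varepsilon\to0$. We also find the exact threshold when the rank varies with the frequency, and apply the results to color video completion. They hold for every Fourier axis and every number of frames.

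**Keywords:** pure quaternion tensor; gQt-SVD; low-rank approximation; lower bound; tensor completion

## 1 Introduction

This paper asks how far the optimality of the truncated quaternion tensor SVD extends to approximations that are themselves color videos. A video is stored as a tensor $\mathcal A\in\mathbb H^{n_1\times n_2\times n_3}$ whose three imaginary parts are the color channels, so that $\Re\mathcal A=0$.

Kilmer and Martin [2] introduced the t-SVD of real tensors. Qin, Ming and Zhang [3] gave a quaternion version. Qin, Ming, Sun and Zhang [1] extended it to the gQt-SVD, which uses a Fourier transform with an arbitrary axis $\mu$. By [1, Theorem 3.6], truncating the gQt-SVD attains
$$e_r(\mathcal A)=\min\{\|\mathcal A-\mathcal X\|_F:\ \operatorname{rank}_{gQt}\mathcal X\le r\}.$$
Mor [4] and Hoyos and Kileel [5] have since characterized the tubal products and the $*$-algebras for which Eckart–Young theorems of this kind hold.

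The completion model of [1, Section 4.1] asks for a tensor that has low rank and is also pure. The corresponding approximation error is
$$p_s(\mathcal A)=\min\{\|\mathcal A-\mathcal Y\|_F:\ \operatorname{rank}_{gQt}\mathcal Y\le s,\ \Re\mathcal Y=0\}.$$
Pure quaternions are not closed under multiplication, so the theorems above do not apply to $p_s$.

The closest earlier work is that of Song, Ding and Ng [6], who posed the pure approximation problem for matrices and studied alternating projections for it. They observed that deleting the real part of a matrix of rank $r$ leaves rank at most $4r$ [6, Proposition 5.1]. For matrices this gives
$$p_{4r}\le e_r. \tag{1.1}$$
Chen and Ng [7] also point out that deleting the real part may destroy low rank, and they impose purity in a nuclear norm completion model. To our knowledge, no published result bounds $p_s/e_r$ for general $r$ at a rank below $4r$.

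**Motivation.** The algorithm QRTC of [1] maintains two tensors, one of low rank and one pure, and penalizes their distance. A small penalty is meant to indicate that some nearby tensor has both properties. The two sets can meet tangentially, however, so the distance to their intersection can be much larger than the penalty. We want to know how much additional rank removes this loss, and how large the loss is before that point.

**Contribution.** The following results hold for pure tensors, with any $\mu$ and any $n_3$.

- We construct an approximation showing that $p_{\lceil3r/2\rceil}\le\sqrt{10}\,e_r$. It is also within a factor $11$ of the truncation in every unitarily invariant norm (Theorem 4.1).
- If $n_1,n_2\ge3r$ and $s<3r/2$, the ratio $p_s/e_r$ is unbounded, even for static videos with nonnegative channels (Example 5.1). For $r\le s<3r/2$ we find the exact leading term of the worst error as the truncation error tends to zero (Theorem 5.1).
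- QRTC allows a separate rank at each frequency $k$. For positive ranks and frames with sides at least $3\max_k r_k$, the ratio is bounded exactly when
$$s_k\ge r_k\quad\text{and}\quad s_k+s_{-k}\ge r_k+r_{-k}+\min(r_k,r_{-k})\qquad\text{for all }k \tag{1.2}$$
(Corollary 5.1).
- With constant one, (1.1) improves to $p_{3r}\le e_r$. For frames of size at least $4r\times 4r$, constant one is impossible at ranks below $16r/7$ (Theorem 5.2).

Section 2 fixes the notation. Section 3 describes the real part in the Fourier domain. Section 4 gives the construction, and Section 5 gives the lower bounds and the application to completion. Section 6 concludes.

## 2 Preliminary

### 2.1 Quaternions and quaternion matrices

We write $a^*$ for the conjugate of a quaternion and $X^*$ for the conjugate transpose of a matrix. The real part $\Re$ acts entrywise, and $\Im X=X-\Re X$.

The rank of a quaternion matrix is the dimension of its right column space. Quaternion matrices have an SVD [8], and the Eckart–Young theorem and the min–max principle hold as over $\mathbb C$. The spectral norm is $\|\cdot\|_2$. A unitarily invariant norm $N$ is a symmetric gauge function of the singular values, and it satisfies $N(LXL')\le\|L\|_2N(X)\|L'\|_2$.

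Fix a unit pure quaternion $\mu$, and a unit pure quaternion $\nu$ orthogonal to it. We use the splitting $\mathbb H=\mathbb C_\mu\oplus\mathbb C_\mu\nu$ with $\mathbb C_\mu=\mathbb R+\mathbb R\mu$, as in Ell and Sangwine [9]. The component of $a$ in $\mathbb C_\mu$ is
$$a^\parallel=\tfrac12(a+\mu a\mu^*),$$
and $\nu z\nu^*=z^*$ for $z\in\mathbb C_\mu$.

### 2.2 The gQt-rank and rank vectors

Index the frontal slices $A^{(l)}$ of $\mathcal A$ by $l\in\mathbb Z_{n_3}$. The Fourier slices are
$$\hat A^{(k)}=\sum_{l}\exp(-2\pi\mu kl/n_3)\,A^{(l)},\qquad k\in\mathbb Z_{n_3}.$$
We use the following facts from [1, Section 3].

- The transform is a bijection, and $\|\mathcal A\|_F^2=n_3^{-1}\sum_k\|\hat A^{(k)}\|_F^2$.
- The gQt-product $*_\mu$ multiplies corresponding Fourier slices.
- $\operatorname{rank}_{gQt}\mathcal A=\max_k\operatorname{rank}\hat A^{(k)}$.

For a unitarily invariant norm $N$, let $N(\mathcal A)$ be its value on the block diagonal matrix with blocks $\hat A^{(k)}$. The tensor nuclear norm of [1] has this form.

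**Definition 2.1.** A *rank vector* $\mathbf r=(r_k)_{k\in\mathbb Z_{n_3}}$ is a vector of positive integers. We write $\operatorname{rank}\mathcal X\le\mathbf r$ if $\operatorname{rank}\hat X^{(k)}\le r_k$ for all $k$. The errors $e_{\mathbf r}$ and $p_{\mathbf s}$ are defined as in Section 1 with these constraints. Constant vectors give $e_r$ and $p_s$.

Both minima exist because the feasible sets are closed. The first is attained by truncating the SVD of each Fourier slice. This truncation has Frobenius norm at most $\|\mathcal A\|_F$.

**Definition 2.2.** For $\mathbf s\ge\mathbf r$, the *rank deficit* is $\delta=\max_k\delta_k$, where
$$\delta_k=\max\left\{0,\ 1-\frac{(s_k-r_k)+(s_{-k}-r_{-k})}{\min(r_k,r_{-k})}\right\}.$$
For constant vectors, $\delta=\max\{0,\,3-2s/r\}$.

## 3 The Real Part in the Fourier Domain

The rank constraints separate over the frequencies, but purity couples $k$ with $-k$. We therefore treat these two slices as one matrix over a small algebra.

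### 3.1 Conjugate frequencies

Fix $k$. If $k\ne-k$, let $\mathbb K=\mathbb H\times\mathbb H$. If $k=-k$, let $\mathbb K=\{(a,a):a\in\mathbb H\}\cong\mathbb H$. Products and conjugation are componentwise, and $|(a,b)|^2=(|a|^2+|b|^2)/2$. Define
$$\Re(a,b)=(z,z^*),\qquad z=\tfrac12\big(a^\parallel+(b^\parallel)^*\big),$$
and put $\mathbb F=\Re\mathbb K$. In the first case $\mathbb F\cong\mathbb C$. In the second case $\mathbb F\cong\mathbb R$ and $\Re$ is the usual real part.

A matrix over $\mathbb K$ is a pair $X=(X_+,X_-)$. We set
$$\operatorname{rank}X=(\operatorname{rank}X_+,\operatorname{rank}X_-),\qquad \|X\|_2=\max_\pm\|X_\pm\|_2,\qquad \|X\|^2=\sum_{i,j}|X_{ij}|^2 .$$
The real inner product belonging to $\|\cdot\|$ is $\langle\cdot,\cdot\rangle$. We call $X$ pure if $\Re X=0$. An *$\mathbb F$-matrix* has its entries in $\mathbb F$, and $\operatorname{rank}_{\mathbb F}$ is its ordinary rank. A *projection* satisfies $P=P^*=P^2$.

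Put $\mathcal A[k]=(\hat A^{(k)},\hat A^{(-k)})$. A tensor is specified by choosing $\mathcal A[k]$ freely for one $k$ in each set $\{k,-k\}$, and
$$\|\mathcal A\|_F^2=\frac1{n_3}\sum_{k\in\mathbb Z_{n_3}}\|\mathcal A[k]\|^2. \tag{3.1}$$

**Lemma 3.1.**

(i) $(\Re\mathcal A)[k]=\Re(\mathcal A[k])$.

(ii) The map $\Re$ is the average of the group of four isometric $*$-automorphisms of $\mathbb K$ generated by
$$(a,b)\mapsto(\mu a\mu^*,\mu b\mu^*),\qquad (a,b)\mapsto(\nu b\nu^*,\nu a\nu^*).$$
It is the orthogonal projection onto $\mathbb F$ and commutes with conjugation. Moreover, $\Re(zxz')=z(\Re x)z'$ for $z,z'\in\mathbb F$.

(iii) There are unitary elements $g_0=1,g_1,g_2,g_3$ of $\mathbb K$ with $\Re(g_cg_{c'}^*)=0$ for $c\neq c'$. Every $x\in\mathbb K$ satisfies
$$x=\sum_{c=0}^3\Re(xg_c^*)\,g_c,\qquad |x|^2=\sum_{c=0}^3|\Re(xg_c^*)|^2. \tag{3.2}$$

*Proof.* (i) For $a\in\mathbb H$ we have $\Re a=\frac12(a^\parallel+(a^\parallel)^*)$. The map $a\mapsto a^\parallel$ commutes with the transform. Conjugating a $\mathbb C_\mu$-valued sequence conjugates its transform and replaces $k$ by $-k$.

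(ii) The two maps are commuting involutions. Averaging over the first gives $(a^\parallel,b^\parallel)$. Averaging this over the second gives $\Re(a,b)$. The other assertions follow because $\mathbb F$ is the fixed set of the group.

(iii) If $k=-k$, take $1,\mathbf i,\mathbf j,\mathbf k$. Otherwise take $(1,1),(1,-1),(\nu,\nu),(\nu,-\nu)$. The relations $\Re(g_cg_{c'}^*)=0$ are immediate, and they show that the four spaces $\mathbb Fg_c$ are orthogonal. These spaces span $\mathbb K$ by dimension. ∎

### 3.2 Pure matrices and real parts of projections

The space $\mathbb K^n$ is a right $\mathbb F$-vector space with the $\mathbb F$-valued inner product $\Re(w^*w')$. If $Y$ has $n$ columns and rank $(q_+,q_-)$, then its range $W=Y\mathbb K^n$ satisfies
$$\dim_{\mathbb F}W=2(q_++q_-) \tag{3.3}$$
for both choices of $\mathbb K$. The next lemma is the source of the threshold lower bound.

**Lemma 3.2.** Let $\operatorname{rank}Y=(q_+,q_-)$. Then $\operatorname{rank}_{\mathbb F}\Re Y\le2(q_++q_-)$. If $Y$ is pure, there are $\mathbb F$-projections $E,E'$ with
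$$Y=EYE',\qquad \operatorname{rank}_{\mathbb F}E+\operatorname{rank}_{\mathbb F}E'\le2(q_++q_-).$$

*Proof.* Consider the $\mathbb F$-linear map $\Re$ on the range $W$ of $Y$. Its image contains the columns of $\Re Y$, which proves the first claim.

Let $E$ be the projection onto this image. If $w\in W$, then $wg_c^*\in W$ for every $c$, so (3.2) gives $Ew=w$. Thus $EY=Y$.

If $Y$ is pure, its columns lie in the kernel $W_0$ of the map. Expanding them in an $\mathbb F$-basis of $W_0$ gives $Y=GZ$, where $Z$ is an $\mathbb F$-matrix with $\dim_{\mathbb F}W_0$ rows. Let $E'$ be the projection onto the range of $Z^*$. Then $YE'=Y$, and the bound follows from rank–nullity and (3.3). ∎

For a projection $P$ over $\mathbb K$, the matrix $\Lambda=\Re P$ is a Hermitian $\mathbb F$-matrix. Let $E_P$ be its spectral projection for the eigenvalues that are at least $1/4$. Let $\Lambda^\sharp$ be the inverse of $\Lambda$ on the range of $E_P$, extended by zero. Define
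$$T_P=P\Lambda^\sharp .$$

**Lemma 3.3.** Let $P$ be a projection of rank $(q_+,q_-)$.

(i) $0\preceq\Lambda\preceq I$ and $\operatorname{rank}_{\mathbb F}E_P\ge\max(q_+,q_-)$.

(ii) $\Re T_P=E_P$ and $\|\Im T_P\|_2\le3$. For every $\mathbb F$-matrix $R$,
$$\|\Im(T_PR)\|\le\sqrt3\,\|E_PR\|.$$

(iii) If $PX=X$, then $\|X-T_P\Re X\|\le\|X\|$.

*Proof.* (i) By Lemma 3.1(ii), $\Lambda$ is an average of four projections, one of which is $P$. Hence $P/4\preceq\Lambda\preceq I$. (The first inequality is an elementary case of the Pimsner–Popa inequality [10].) Each component $\Lambda_\pm$ has the same eigenvalues as $\Lambda$. By the min–max principle, at least $q_\pm$ of them are at least $1/4$.

(ii) We have $\Re T_P=\Lambda\Lambda^\sharp=E_P$. A difference of two projections has norm at most one, so $\|P-\Lambda\|_2\le3/4$. Therefore $\|\Im T_P\|_2=\|(P-\Lambda)\Lambda^\sharp\|_2\le3$. Since $\Lambda^\sharp R$ is an $\mathbb F$-matrix,
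$$\|T_PR\|^2=\langle\Lambda^\sharp R,P\Lambda^\sharp R\rangle=\langle\Lambda^\sharp R,E_PR\rangle\le4\|E_PR\|^2. \tag{3.4}$$
Subtracting $\|\Re(T_PR)\|^2=\|E_PR\|^2$ gives the claim.

(iii) Put $R=\Re X$. By the equalities in (3.4),
$$\langle X,T_PR\rangle=\langle X,\Lambda^\sharp R\rangle=\langle R,\Lambda^\sharp R\rangle=\|T_PR\|^2 .$$
Hence $\|X-T_PR\|^2=\|X\|^2-\|T_PR\|^2$. ∎

## 4 Construction of a Pure Approximation

Let $\mathbf s\ge\mathbf r$ and fix $k$. Write
$$r_\pm=r_{\pm k},\quad M=\max(r_+,r_-),\quad m=\min(r_+,r_-),\quad t_\pm=s_{\pm k}-r_{\pm k},\quad t=t_++t_- .$$
Thus $\delta_k=\max\{0,1-t/m\}$.

The real part of a matrix of rank at most $(r_+,r_-)$ has $\mathbb F$-rank at most $2M+2m$. We first reduce this to $2m$ at linear cost and with no extra rank. The extra rank can then cancel $2t$ directions, again at linear cost. Any directions that remain are deleted at square-root cost.

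### 4.1 Reducing the rank of the real part

**Lemma 4.1.** Let $\operatorname{rank}X\le(r_+,r_-)$ and $R=\Re X$. There are projections $Q,P$ of rank at most $(r_+,r_-)$ with the following properties. The matrix $\Re P$ has at most $2m$ eigenvalues in $(0,1/4)$. With
$$\Delta_1=RT_Q^*,\qquad\Delta_2=T_PR(I-E_Q),\qquad X_2=X-\Delta_1-\Delta_2,$$
we have
$$PX_2=X_2,\qquad\|X_2\|\le\|X\|,\qquad\Re X_2=(I-E_P)R(I-E_Q).$$

*Proof.* Let $Q$ be the projection onto the range of $X^*$, and let $(q_+,q_-)$ be its rank. Put $X_1=X-\Delta_1$. Then $X_1Q=X_1$ and $\Re X_1=R(I-E_Q)$. Lemma 3.3(iii), applied to $X^*$, gives $\|X_1\|\le\|X\|$.

Consider the $\mathbb F$-linear map $w\mapsto E_Q\Re w$ on the range of $Q$. Its image is the whole $\mathbb F$-range of $E_Q$, because $\Re T_Q=E_Q$. By (3.3) and Lemma 3.3(i), its kernel has dimension at most
$$2(q_++q_-)-\max(q_+,q_-)=\max(q_+,q_-)+2\min(q_+,q_-)\le M+2m .$$
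The columns of $X_1^*$ lie in this kernel. Hence $X_1^*=GZ$ for an $\mathbb F$-matrix $Z$ with at most $M+2m$ rows. The $\mathbb F$-projection $D$ onto the range of $Z^*$ satisfies
$$DX_1=X_1,\qquad d:=\operatorname{rank}_{\mathbb F}D\le M+2m .$$

The range of $X_1$ lies in the $\mathbb K$-range of $D$, which has quaternion dimension $d$ in each component. Choose a component with $r_\pm=M$, and enlarge the range of $X_1$ in that component, inside the range of $D$, to dimension $\min(M,d)$. If $k=-k$, enlarge both components in the same way. Let $P$ be the projection onto the enlarged space.

Then $\operatorname{rank}P\le(r_+,r_-)$ and $PX_1=X_1$. Since $DP=P$, we have $D\Re P=\Re P$, so $\Re P$ has at most $d$ nonzero eigenvalues. At least $\min(M,d)$ of them are at least $1/4$. Thus at most $d-\min(M,d)\le2m$ lie in $(0,1/4)$.

Finally, $X_2=X_1-T_P\Re X_1$, and the remaining claims follow from Lemma 3.3. ∎

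### 4.2 Deleting and cancelling the remaining directions

**Lemma 4.2.** Let $X_2$ be as in Lemma 4.1, and put $\rho=\|\Re X_2\|$. There is a matrix $X_3$ of rank at most $(r_+,r_-)$ with
$$\operatorname{rank}_{\mathbb F}\Re X_3\le2t,\qquad\|\Re X_3\|\le\rho,\qquad\|X_2-X_3\|\le\big(\sqrt2\,\delta_k\|X\|\rho\big)^{1/2}+\rho .$$
If $\delta_k=0$, one can take $X_3=X_2$.

*Proof.* Let $x_a$ be orthonormal eigenvectors of $\Lambda=\Re P$ for its positive eigenvalues $\lambda_a$. The vectors $f_a=Px_a/\sqrt{\lambda_a}$ are orthonormal over $\mathbb F$, and $\Re f_a=\sqrt{\lambda_a}\,x_a$. Complete them to an orthonormal $\mathbb F$-basis of the range $W$ of $P$, and set $\lambda_a=0$ for the added vectors.

If $x\in\ker\Lambda$, then $\|Px\|^2=\langle x,\Lambda x\rangle=0$, so $x^*w=0$ for all $w\in W$. Each added vector $f$ also satisfies $x_a^*\Re f=\sqrt{\lambda_a}\,\Re(f_a^*f)=0$ whenever $\lambda_a>0$. Hence the added vectors are pure.

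With the row vectors $b_a=\Re(f_a^*X_2)$, we obtain
$$X_2=\sum_af_ab_a,\qquad\Re X_2=\sum_{a\in S}\sqrt{\lambda_a}\,x_ab_a,\qquad S=\{a:0<\lambda_a<1/4\}.$$
The terms with $\lambda_a\ge1/4$ vanish because $E_P\Re X_2=0$. By Lemma 4.1, $|S|\le2m$.

Put $h=\|X_2\|$ and $w_a=\|f_a^*X_2\|^2$. Write $\|b_a\|^2=\eta_aw_a$ with $\eta_a\in[0,1]$. We claim that
$$\sum_aw_a=4h^2,\qquad\sum_a\lambda_aw_a=h^2,\qquad\sum_a\eta_aw_a=h^2,\qquad\sum_a\lambda_a\eta_aw_a=\rho^2. \tag{4.1}$$
For each column $w$ of $X_2$, (3.2) and Parseval's identity in $W$ give
$$\sum_a|f_a^*w|^2=\sum_{c=0}^3\sum_a|\Re(f_a^*wg_c^*)|^2=\sum_{c=0}^3\|wg_c^*\|^2=4\|w\|^2 .$$
This proves the first identity. The second holds because $\lambda_aw_a=\|x_a^*X_2\|^2$ for $\lambda_a>0$, while $x^*X_2=0$ for $x\in\ker\Lambda$. The last two follow from the expansions of $X_2$ and $\Re X_2$.

Define $c_a=w_a\min(\lambda_a,\eta_a)$. For $\lambda,\eta\in[0,1]$,
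$$\min(\lambda,\eta)=\lambda\eta+\min(\lambda,\eta)\big(1-\max(\lambda,\eta)\big)\le\lambda\eta+\sqrt{\lambda\eta}\,\sqrt{(1-\lambda)(1-\eta)} .$$
By (4.1), $\sum_aw_a(1-\lambda_a)(1-\eta_a)=2h^2+\rho^2$. The Cauchy–Schwarz inequality now yields
$$\sum_ac_a\le\rho^2+\rho\sqrt{2h^2+\rho^2}\le\sqrt2\,h\rho+2\rho^2. \tag{4.2}$$

Let $S'$ consist of the $\max\{0,|S|-2t\}$ indices in $S$ with the smallest $c_a$. Since $|S|\le2m$,
$$\sum_{a\in S'}c_a\le\delta_k\sum_ac_a. \tag{4.3}$$
Split $S'$ into $J_1=\{a\in S':\eta_a\le\lambda_a\}$ and $J_2=S'\setminus J_1$. Define
$$H=\sum_{a\in J_2}x_ax_a^*,\qquad X_3=(I-H)\Big(X_2-\sum_{a\in J_1}f_ab_a\Big).$$
The second factor has its columns in $W$, so $\operatorname{rank}X_3\le(r_+,r_-)$. Moreover,
$$\Re X_3=\sum_{a\in S\setminus S'}\sqrt{\lambda_a}\,x_ab_a,$$
which has $\mathbb F$-rank at most $2t$ and norm at most $\rho$.

The two summands in $X_2-X_3=HX_2+(I-H)\sum_{a\in J_1}f_ab_a$ are orthogonal. Therefore
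$$\|X_2-X_3\|^2\le\sum_{a\in J_2}\lambda_aw_a+\sum_{a\in J_1}\eta_aw_a=\sum_{a\in S'}c_a .$$
Since $\rho\le h$, the right side of (4.2) is at most $\big((\sqrt2h\rho)^{1/2}+\rho\big)^2$. The stated bound follows from (4.3), $\delta_k\le1$ and $h\le\|X\|$. If $\delta_k=0$, then $S'$ is empty and $X_3=X_2$. ∎

**Lemma 4.3.** If $R'$ is an $\mathbb F$-matrix with $\operatorname{rank}_{\mathbb F}R'\le2t$, there is a projection $P'$ of rank at most $(t_+,t_-)$ with $E_{P'}R'=R'$.

*Proof.* Take an orthonormal basis of the $\mathbb F$-range of $R'$.

If $k=-k$, then $2t=4t_+$. Divide the basis into at most $t_+$ groups $y_0,\dots,y_{\ell-1}$ with $\ell\le4$. For each group put $v=\ell^{-1/2}\sum_cy_cg_c$. Then $vv^*$ is a projection of rank $(1,1)$, and
$$\Re(vv^*)=\ell^{-1}\sum_cy_cy_c^* .$$

If $k\ne-k$, divide the basis into at most $t_++t_-$ groups with $\ell\le2$. For at most $t_+$ groups put $v=\ell^{-1/2}\sum_cy_c\,(\nu^c,0)$. For the others, at most $t_-$ in number, use $(0,\nu^c)$ instead. Then $vv^*$ is a projection of rank $(1,0)$ or $(0,1)$, and
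$$\Re(vv^*)=(2\ell)^{-1}\sum_cy_cy_c^* .$$

In both cases, projections from different groups are orthogonal. Their sum $P'$ has the required rank. Each basis vector is an eigenvector of $\Re P'$ with eigenvalue at least $1/4$. ∎

### 4.3 The approximation theorem

The three lemmas give a direct procedure.

> **Algorithm 1.**
>
> **Input.** Rank vectors $\mathbf s\ge\mathbf r$ and a tensor $\mathcal X$ with $\operatorname{rank}\mathcal X\le\mathbf r$. For one $k$ in each set $\{k,-k\}$, put $X=\mathcal X[k]$ and perform the following steps.
>
> **Step 1.** Form $X_2=X-\Delta_1-\Delta_2$ by Lemma 4.1.
>
> **Step 2.** Form $X_3$ by Lemma 4.2.
>
> **Step 3.** Choose $P'$ for $R'=\Re X_3$ by Lemma 4.3. Put $\Delta_3=T_{P'}\Re X_3$ and $Y=X_3-\Delta_3$.
>
> **Output.** The tensor $\mathcal Y$ with $\mathcal Y[k]=Y$.

**Theorem 4.1.** Let $\mathcal A$ be pure, let $\operatorname{rank}\mathcal X\le\mathbf r\le\mathbf s$, and put $e=\|\mathcal A-\mathcal X\|_F$. The output $\mathcal Y$ of Algorithm 1 is pure, has $\operatorname{rank}\mathcal Y\le\mathbf s$, and satisfies
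$$\|\mathcal A-\mathcal Y\|_F\le\big(\sqrt2\,\delta\,\|\mathcal X\|_F\,e\big)^{1/2}+4e. \tag{4.4}$$
If $\delta=0$, then
$$\|\mathcal A-\mathcal Y\|_F\le\sqrt{10}\,e,\qquad N(\mathcal A-\mathcal Y)\le11\,N(\mathcal A-\mathcal X) \tag{4.5}$$
for every unitarily invariant norm $N$.

*Proof.* Fix $k$ and put $A=\mathcal A[k]$. Since $\Re\Delta_3=\Re X_3$, the matrix $Y$ is pure. Its rank is at most $(r_++t_+,\,r_-+t_-)$. By Lemma 3.1(i), $\mathcal Y$ is pure.

Put
$$e_0=\|\Im(A-X)\|,\qquad\rho_1=\|RE_Q\|,\qquad\rho_2=\|E_PR(I-E_Q)\| .$$
Because $A$ is pure, $\|A-X\|^2=e_0^2+\rho_1^2+\rho_2^2+\rho^2$. Because $A-Y$ is pure,
$$A-Y=\Im(A-X)+\Im\Delta_1+\Im\Delta_2+\Im(X_2-X_3)+\Im\Delta_3 .$$
Lemmas 3.3(ii) and 4.2 give
$$\|A-Y\|\le e_0+\sqrt3\rho_1+\sqrt3\rho_2+(\sqrt3+1)\rho+\big(\sqrt2\,\delta\|X\|\rho\big)^{1/2}.$$
Since $1+3+3+(\sqrt3+1)^2<16$, the Cauchy–Schwarz inequality gives
$$\|A-Y\|\le4\|A-X\|+\big(\sqrt2\,\delta\,\|X\|\,\|A-X\|\big)^{1/2}.$$
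Combining these bounds over $k$ by (3.1), Minkowski's inequality and Cauchy–Schwarz proves (4.4).

Suppose that $\delta=0$. Then $X_3=X_2$, and
$$\|A-Y\|\le e_0+\sqrt3(\rho_1+\rho_2+\rho)\le\sqrt{10}\,\|A-X\| .$$
This proves the first bound in (4.5). For the second, write
$$A-Y=(A-X)+R+R(\Im T_Q)^*+(\Im T_P)R(I-E_Q)+(\Im T_{P'})(I-E_P)R(I-E_Q).$$
Assemble these identities into one identity of block diagonal matrices. Lemma 3.3(ii) gives
$$N(\mathcal A-\mathcal Y)\le N(\mathcal A-\mathcal X)+10\,N(\Re\mathcal X).$$
The automorphisms in Lemma 3.1(ii) preserve the singular values of the block diagonal matrix, and $\Re\mathcal X=\Re(\mathcal X-\mathcal A)$. Hence $N(\Re\mathcal X)\le N(\mathcal A-\mathcal X)$. ∎

## 5 Lower Bounds and the Exact Threshold

Our examples have only one nonzero pair of Fourier slices, $\mathcal A[k]=A$. Setting the other Fourier slices of an approximation to zero preserves purity and the rank bounds, and does not increase the error. By (3.1), the norm and both approximation errors of $\mathcal A$ are therefore those of $A$, multiplied by one common factor. Appending zero rows and columns changes none of these quantities, because a submatrix of a pure matrix is pure and has no larger rank.

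### 5.1 The worst error below the threshold

For fixed $n_1,n_2,n_3,\mathbf r,\mathbf s$, define
$$\omega(\varepsilon)=\sup\{p_{\mathbf s}(\mathcal A):\ \Re\mathcal A=0,\ \|\mathcal A\|_F=1,\ e_{\mathbf r}(\mathcal A)\le\varepsilon\}.$$

**Theorem 5.1.** If $\mathbf s\ge\mathbf r$ and $\min(n_1,n_2)\ge3\max_kr_k$, then
$$\lim_{\varepsilon\downarrow0}\frac{\omega(\varepsilon)^2}{\varepsilon}=\sqrt2\,\delta .$$

*Proof.* Applying (4.4) to the truncation gives $\omega(\varepsilon)\le(\sqrt2\delta\varepsilon)^{1/2}+4\varepsilon$. It remains to prove the lower bound when $\delta>0$.

Choose $k$ with $\delta_k=\delta$ and $r_k\ge r_{-k}$, and use the notation of Section 4. Fix $\kappa\in(0,1]$. For $\tau\ge0$ put
$$u=(1,\tau g_2,\tau g_3)^T,\qquad v=(g_1,\tau g_2,\tau g_3)^T,$$
$$X_\tau=(I_m\otimes uv^*)\ \oplus\ \kappa\,(\nu,0)\,I_{M-m},\qquad A_\tau=\Im X_\tau .$$
The second summand is pure, and it is absent when $M=m$. The matrix $X_\tau$ has order $M+2m$ and rank $(M,m)$. Since $\Re(uv^*)=\tau^2\operatorname{diag}(0,1,1)$,
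$$\|A_\tau-X_\tau\|=\sqrt{2m}\,\tau^2,\qquad\|A_0\|^2=m+\tfrac12\kappa^2(M-m). \tag{5.1}$$

The block $B_\tau=\Im(uv^*)$ factors as
$$B_\tau=\operatorname{diag}(1,g_2,g_3)\begin{pmatrix}1&\tau&\tau\\ \tau&0&\tau^2\\ \tau&\tau^2&0\end{pmatrix}\operatorname{diag}(g_1,g_2,g_3)^* .$$
By Lemma 3.1(iii),
$$\Re(B_\tau B_\tau^*)=\Re(B_\tau^*B_\tau)=\operatorname{diag}(1+2\tau^2,\ \tau^2+\tau^4,\ \tau^2+\tau^4).$$
For the second summand, both corresponding matrices equal $\frac12\kappa^2I$. An $\mathbb F$-projection $G$ satisfies $\|GA_\tau\|^2=\langle G,\Re(A_\tau A_\tau^*)\rangle$, and similarly on the right. Thus, whenever $M=m$ or $\tau^2\le\kappa^2/2$,
$$\|GA_\tau\|^2\ge\tau^2\operatorname{rank}_{\mathbb F}G,\qquad\|A_\tau G\|^2\ge\tau^2\operatorname{rank}_{\mathbb F}G. \tag{5.2}$$

Let $Y$ be a best pure approximation of $A_\tau$ of rank at most $(s_k,s_{-k})$. Take $E,E'$ from Lemma 3.2, and put $G=I-E$ and $G'=I-E'$. Then
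$$\operatorname{rank}_{\mathbb F}G+\operatorname{rank}_{\mathbb F}G'\ge2(M+2m)-2(M+m+t)=2\delta m. \tag{5.3}$$
The map $Z\mapsto EZE'$ is an orthogonal projection that fixes $Y$. Hence
$$\|A_\tau-Y\|^2\ge\|A_\tau-EA_\tau E'\|^2=\|GA_\tau\|^2+\|A_\tau G'\|^2-\|GA_\tau G'\|^2. \tag{5.4}$$

We show that the last term is $O(\tau^4)$, with constants depending only on $M,m,\kappa$. The matrix $A_0$ is pure and has rank $(M,m)$, so
$$\|A_\tau-Y\|\le\|A_\tau-A_0\|=O(\tau).$$
Since $GY=0$, this gives $\|GA_0\|=O(\tau)$.

Let $\Pi$ be the coordinate projection onto the nonzero rows of the diagonal matrix $A_0$. Since $\Re(A_0A_0^*)\succeq\frac12\kappa^2\Pi$, we get $\|G\Pi\|=O(\tau)$. In the same way, $\|\Pi G'\|=O(\tau)$. The four blocks
$$\Pi A_\tau\Pi,\qquad\Pi A_\tau(I-\Pi),\qquad(I-\Pi)A_\tau\Pi,\qquad(I-\Pi)A_\tau(I-\Pi)$$
have norms $O(1)$, $O(\tau)$, $O(\tau)$ and $O(\tau^2)$, respectively. Therefore $\|GA_\tau G'\|=O(\tau^2)$.

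Now (5.2)–(5.4) give
$$\|A_\tau-Y\|^2\ge2\delta m\tau^2-O(\tau^4).$$
The function $\varepsilon(\tau)=\sqrt{2m}\,\tau^2/\|A_\tau\|$ is continuous on $[0,1]$ and vanishes only at $0$. It therefore takes every sufficiently small positive value, at parameters $\tau$ tending to zero with that value. Normalizing $A_\tau$ and using (5.1), we obtain
$$\liminf_{\varepsilon\downarrow0}\frac{\omega(\varepsilon)^2}{\varepsilon}\ge\frac{2\delta m}{\sqrt{2m}\,\sqrt{m+\kappa^2(M-m)/2}} .$$
Letting $\kappa\to0$ completes the proof. ∎

**Corollary 5.1.** Let $\mathbf r,\mathbf s$ be rank vectors, and let $\min(n_1,n_2)\ge3\max_kr_k$. The following statements are equivalent.

(i) There is a constant $C$, possibly depending on the ranks and dimensions, such that $p_{\mathbf s}(\mathcal A)\le Ce_{\mathbf r}(\mathcal A)$ for every pure $\mathcal A$.

(ii) This inequality holds with $C=\sqrt{10}$.

(iii) Condition (1.2) holds.

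For constant ranks, (iii) says that $s\ge\lceil3r/2\rceil$.

*Proof.* Condition (1.2) means that $\mathbf s\ge\mathbf r$ and $\delta=0$. It implies (ii) by Theorem 4.1, and (ii) implies (i).

Assume (i), and suppose that $s_k<r_k$ for some $k$. Take the tensor whose only nonzero Fourier slice is $\hat A^{(k)}=\nu I_{r_k}$, padded with zeros. It is pure and has $e_{\mathbf r}=0<p_{\mathbf s}$, a contradiction. Thus $\mathbf s\ge\mathbf r$. Finally, (i) gives $\omega(\varepsilon)\le C\varepsilon$, so $\delta=0$ by Theorem 5.1. ∎

**Example 5.1.** For constant ranks take $k=0$. The block above becomes
$$B_\tau=\begin{pmatrix}-\mathbf i&-\tau\mathbf j&-\tau\mathbf k\\ \tau\mathbf k&0&-\tau^2\mathbf i\\ -\tau\mathbf j&\tau^2\mathbf i&0\end{pmatrix}.$$
Let $\mathcal A_\tau$ be the static video whose frames all equal $I_r\otimes B_\tau$.

For a pure approximation of rank at most $s$, Lemma 3.2 gives $\operatorname{rank}_{\mathbb F}G+\operatorname{rank}_{\mathbb F}G'\ge6r-4s$. The error is at least $\max(\|GA_\tau\|,\|A_\tau G'\|)$. Hence (5.1) and (5.2) show that, for all $\tau>0$ and $s<3r/2$,
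$$e_r(\mathcal A_\tau)^2\le2rn_3\,\tau^4,\qquad p_s(\mathcal A_\tau)^2\ge(3r-2s)\,n_3\,\tau^2. \tag{5.5}$$

The color channels can be made nonnegative. Choose a real orthogonal matrix $O$ with first column $(1,1,1)^T/\sqrt3$. Choose a unit quaternion $q$ with $-q\mathbf iq^*=(\mathbf i+\mathbf j+\mathbf k)/\sqrt3$. Replacing each block by $qOB_\tau O^Tq^*$ leaves both errors unchanged. The new block tends to a uniform gray block as $\tau\to0$, so all its channels are positive for small $\tau$.

### 5.2 Color video completion

Let $\mathcal M$ be a pure tensor observed on an index set $\Omega$, and let $P_\Omega$ set the other entries to zero. The model solved by QRTC [1, Section 4.1] penalizes the residual $\|\mathcal U*_\mu\mathcal V-\mathcal C\|_F$. Its feasible triples of width $r$ are
$$\mathcal U\in\mathbb H^{n_1\times r\times n_3},\qquad\mathcal V\in\mathbb H^{r\times n_2\times n_3},\qquad\Re\mathcal C=0,\qquad P_\Omega(\mathcal C-\mathcal M)=0 .$$

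**Corollary 5.2.** (i) For every $\Omega$ and every feasible triple, there is a pure $\mathcal Y$ of gQt-rank at most $\lceil3r/2\rceil$ with
$$\|P_\Omega(\mathcal Y-\mathcal M)\|_F\le\|\mathcal Y-\mathcal C\|_F\le\sqrt{10}\,\|\mathcal U*_\mu\mathcal V-\mathcal C\|_F .$$

(ii) Suppose that $s<3r/2$ and that $\Omega$ contains a set $J\times J'\times\mathbb Z_{n_3}$ with $|J|=|J'|=3r$. For every $L>0$ there are pure data $\mathcal M$ and a feasible triple such that
$$\|P_\Omega(\mathcal Y-\mathcal M)\|_F>L\,\|\mathcal U*_\mu\mathcal V-\mathcal C\|_F$$
for all pure $\mathcal Y$ of gQt-rank at most $s$.

*Proof.* For (i), apply Theorem 4.1 with $\mathcal A=\mathcal C$ and $\mathcal X=\mathcal U*_\mu\mathcal V$.

For (ii), let $\mathcal C=\mathcal M$ be Example 5.1 on $J\times J'\times\mathbb Z_{n_3}$ and zero elsewhere. Let $\mathcal U*_\mu\mathcal V$ be its truncation. The restriction of $\mathcal Y$ to this block is pure and has gQt-rank at most $s$. Now apply (5.5) with $\tau$ small. ∎

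### 5.3 Approximation with constant one

**Theorem 5.2.** Every pure tensor satisfies $p_{3r}(\mathcal A)\le e_r(\mathcal A)$. If $n_1,n_2\ge4r$ and $s<16r/7$, some pure tensor has $p_s(\mathcal A)>e_r(\mathcal A)$. In particular, for $r=1$ the rank $3$ cannot be lowered.

*Proof.* Let $\mathcal X$ be the truncation of $\mathcal A$. Fix $k$, and put $A=\mathcal A[k]$ and $X=\mathcal X[k]$. By Lemma 3.2, the SVD of $\Re X$ over $\mathbb F$ has at most $4r$ terms. Group them in pairs. For a pair $\sigma xy^*+\sigma'x'y'^*$ and a sign $\xi=\pm1$, form
$$\Delta=(\sqrt\sigma\,x+\xi\sqrt{\sigma'}\,x'g_1)(\sqrt\sigma\,y+\xi\sqrt{\sigma'}\,y'g_1)^* .$$
This matrix has rank at most $(1,1)$, and its real part is the given pair. Its imaginary part is
$$\xi\sqrt{\sigma\sigma'}\,(xg_1^*y'^*+x'g_1y^*),$$
whose squared norm is $2\sigma\sigma'\le\sigma^2+\sigma'^2$. An unpaired term is used as its own $\Delta$.

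The matrix $Y=X-\sum\Delta$ is pure and has rank at most $(3r,3r)$. For independent uniform signs,
$$\mathbb E\|A-Y\|^2=\|\Im(A-X)\|^2+\sum\|\Im\Delta\|^2\le\|A-X\|^2 .$$
Some choice of signs therefore gives $\|A-Y\|\le\|A-X\|$. Doing this for each set $\{k,-k\}$ proves the first claim.

For the second claim it suffices to treat $2r\le s<16r/7$, since $p_s$ is nonincreasing in $s$. Put $u=\frac12(1,\mathbf i,\mathbf j,\mathbf k)^T$ and $P=I_r\otimes uu^*$. Take the static video with frame $A=P-\frac14I_{4r}$.

The matrix $A$ is pure. It has $r$ singular values $3/4$ and $3r$ singular values $1/4$, so $e_r(A)^2=3r/16$. The matrix $Z=P-(r/s)I$ differs from $A$ by a real matrix, and its $4r-s$ smallest singular values equal $r/s$. For every pure $Y$ of rank at most $s$, the Eckart–Young theorem gives
$$\|A-Y\|^2=\|Z-Y\|^2-\|Z-A\|^2\ge(4r-s)\frac{r^2}{s^2}-4r\Big(\frac rs-\frac14\Big)^2=\frac{r^2}s-\frac r4 .$$
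The right side exceeds $3r/16$ because $s<16r/7$. ∎

## 6 Conclusions

The optimality of the truncated gQt-SVD extends to pure approximations, up to an absolute constant, when the rank is raised from $r$ to $\lceil3r/2\rceil$. For frames of size at least $3r\times3r$, no smaller rank suffices. Between $r$ and this threshold, the worst relative error is of the order of the square root of the relative truncation error, with the leading constant given by Theorem 5.1. For frequency-dependent ranks, the extra rank can be divided arbitrarily between a frequency and its negative.

We do not claim that the constants $\sqrt{10}$ and $11$ are optimal. For $r\ge2$, the least rank that gives constant one in all dimensions lies between $16r/7$ and $3r$, and we have not determined it.
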